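# Exact Finite-Sample Minimax Estimation of a Heavy-Tailed Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators recover a mean at the optimal rate when only a central moment of order $p\in(1,2)$ is bounded, and the best leading constant is known in the limit of vanishing failure probability. These results do not identify the best guarantee at a given sample size and confidence level. We determine it exactly for all failure probabilities between $e^{-c_pn}$ and a small constant depending on $p$. In this range, the minimax probability of overshooting or undershooting the mean equals the error of one explicit test between two three-point laws. A Catoni-type estimator with a single calibrated random dither attains it. As consequences, we obtain the optimal constant at each fixed small failure probability and the exact prefactor of the two-sided minimax risk.

## 1 Introduction

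Reward normalization in policy optimization requires a mean estimate that tolerates heavy tails. For this purpose, Li et al. (2026) introduced the Adaptive Robust Estimator (ARE), a median of blockwise M-estimators. Suppose that $\mathbb E|X-\mu|^p\le\sigma^p$ with $p$ and $\sigma$ known, and put $q=p/(p-1)$. Their heavy-tailed deviation bound (Theorem 5.7) gives, for sufficiently large $n$, an error of order $\sigma(\log(1/\delta)/n)^{1/q}$ with probability $1-\delta$. The constants are unspecified. (Their statement raises the moment bound to the power $1/q$. Their proof gives the scale-correct power $1/p$, which we use.)

Sharper results are available. Lee et al. (2020) and Bhatt et al. (2022) achieve the leading constant
$$C_p=\sqrt p\,(2-p)^{1/p-1/2}.$$
Van Parys and Zwart (2026) prove that $C_p$ is optimal as $\delta\to0$, and they find the optimal exponential rate at a fixed margin. Their upper bound is a Chernoff bound, so it matches the lower bound only at the level of the logarithm of the failure probability. At a fixed $\delta$, a constant-factor gap in the radius remains even as $n\to\infty$.

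We close this gap with a Dithered Robust Estimator (DRE), which uses the same side information as ARE. Our contributions are:

- We compute the minimax one-sided error probability exactly, at finite $n$, and show that DRE attains it (Theorem 4.2).
- We show that DRE is also minimax for the two-sided error, up to an exponentially small relative term (Theorem 4.3).
- We derive the optimal constant at each fixed small failure probability (Theorem 4.4) and the exact prefactor at high confidence (Theorem 4.5).

## 2 Dithered Robust Estimator

This section defines the estimator and the testing problem used to calibrate it. Throughout, $1<p<2$, $r>0$ is the target margin, and
$$s=\sqrt{p(2-p)},\qquad d_0=\operatorname{artanh}s .$$
Thus $\cosh d_0=1/(p-1)$ and $C_p=s(2-p)^{-1/q}$.

**Definition 2.1 (DRE).** Take a scale $\lambda>0$ and a smooth, odd, bounded, strictly increasing score $\psi$ with $\psi(1)=1$. Let $Z\in(-\frac12,\frac12)$ be a symmetric continuous random variable, independent of the data. The estimator $\widetilde\mu$ is the unique solution of
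$$\sum_{i=1}^n\psi\Big(\frac{X_i-\widetilde\mu}{\lambda}\Big)=Z .$$

**Definition 2.2 (Three-point test).** For $(\omega,g)\in(0,1]^2$, let $\xi$ equal $-1,0,1$ with respective probabilities
$$a=\omega(1+g)/2,\qquad 1-\omega,\qquad b=\omega(1-g)/2 .$$
Let $D_n$ be the sum of $n$ independent copies of $\xi$, and set
$$e_n(\omega,g)=\mathbb P(D_n>0)+\tfrac12\mathbb P(D_n=0).$$
The pair $(\omega,g)$ is *admissible* if $r\|\xi+\omega g\|_p\le\sigma\omega g$.

Admissibility says that the variables $\pm r\xi/(\omega g)$, whose means are $\mp r$, satisfy the moment bound. The best test between them uses the sign of $D_n$ and tosses a fair coin at ties. The dither extends this tie-breaking smoothly to data whose scores lie off the lattice.

## 3 Optimization Perspective

We now choose $\lambda$, $Z$ and $\psi$, in this order. Lemma B.2 shows that the construction is valid in the range covered by our theorems.

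### 3.1 Calibration of the Scale

Put $\omega_0=(r/(s\sigma))^q$. Let $(\omega,g)$ maximize $e_n$ over the admissible pairs in
$$\mathcal B=[\omega_0/2,\,2\omega_0]\times[s/2,\,(1+s)/2],$$
and let $R^*$ be the maximum. Set
$$\lambda=\frac r{\omega g},\qquad d=\operatorname{artanh}g,\qquad m=\mathbb Ee^{d\xi}=1-\omega\big(1-\sqrt{1-g^2}\big),\qquad A=\tfrac12\coth\tfrac d2 .$$
Let $Q^*$ be the law obtained by tilting each copy of $\xi$ by $e^{d\xi}/m$. Under $Q^*$, the variable $\xi$ is symmetric.

### 3.2 Calibration of the Dither

Take $Z=hZ_1+Z_2$. Here $Z_1$ is uniform on $[-1,1]$, and $Z_2$ is independent of $Z_1$, with a smooth symmetric density of small support. Let $F$ be the distribution function of $Z$, and put $W(y)=e^{-dy}F(y)$.

As long as $|Z|<\frac12$, the values of $W$ at integers do not depend on $h$, and $\sum_{k\in\mathbb Z}W(k)=A$. Using these values, define $h$ by
$$\frac{Q^*(D_n=0)}{2h}=\mathbb E_{Q^*}\Big[d\,W(D_n)+\frac{W(D_n+1)-W(D_n-1)}2\Big].\tag{1}$$

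It remains to fix $Z_2$. Let $W_0$ and $A_0$ correspond to $d=d_0$ and $h=h_0:=\tanh(d_0/2)/d_0<\frac12$. Define the periodic function $\Phi(y)=A_0^{-1}\sum_kW_0(k+y)$. We require that $|h_0Z_1+Z_2|$ be bounded away from $\frac12$, and that
$$\Phi(y)=e^{-d_0y}(1+d_0y)\ \text{ near }0,\qquad \Phi<1\ \text{ outside }\mathbb Z.\tag{2}$$

Any sufficiently small support works. Indeed, for $Z_2=0$ and $|y|\le\frac12$ we have $\Phi(y)=e^{-d_0y}(1+d_0\bar y)$, where $\bar y$ is $y$ clipped to $[-h_0,h_0]$. This is below $1$ for nonzero $y\ge-h_0$, and at most $1/\cosh(d_0/2)$ for $y<-h_0$. A small $Z_2$ leaves $\Phi$ unchanged on $|y|\le h_0/2$ and changes it uniformly little elsewhere. The choice of $Z_2$ depends only on $p$.

### 3.3 Calibration of the Score

Fix $x_0\ge2$ with $(\cosh d_0-1)x_0^{p-1}\ge\sinh d_0$. Fix a smooth, odd, bounded function $\kappa$ with $0<\kappa'\le1$, bounded $\kappa''$, and $\kappa(x)=x$ on $[-x_0,x_0]$. The base score is
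$$\psi_0(x)=d_0^{-1}\operatorname{arsinh}\big(\kappa(x)\sinh d_0\big).$$
It satisfies $\psi_0(1)=1$, $\psi_0'(0)=\sinh(d_0)/d_0$ and $\psi_0'(1)=s/d_0$.

Next define
$$f(x)=|x+\omega g|^p,\qquad H(y)=\frac{\mathbb EF(D_{n-1}+y)}{R^*},\qquad \Lambda(x)=\alpha_0+\alpha_1x+\alpha_2f(x),$$
where the coefficients are determined by $\Lambda(j)=H(j)$ for $j=-1,0,1$. Fix smooth, odd, compactly supported functions $\phi_0,\phi_1$ that vanish at $0,\pm1$ and satisfy $\phi_i'(j)=\mathbf 1\{i=j\}$ for $i,j\in\{0,1\}$. The final score corrects two slopes of $\psi_0$:
$$\psi=\psi_0+\sum_{j=0}^1\Big(\frac{\Lambda'(j)}{H'(j)}-\psi_0'(j)\Big)\phi_j .\tag{3}$$

## 4 Theoretical Properties

We first state the finite-sample results and then their asymptotic consequences. The proofs are in Appendices B and C.

### 4.1 Finite-Sample Regime

**Assumption 4.1 ($p$-th moment).** The observations $X_1,\dots,X_n$ are i.i.d. with mean $\mu$, and $\mathbb E|X_1-\mu|^p\le\sigma^p$.

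Define the minimax risks
$$\beta_n(r)=\inf_{\widehat\mu}\sup_P\max\big\{\mathbb P(\widehat\mu-\mu\ge r),\ \mathbb P(\widehat\mu-\mu\le-r)\big\},\qquad \delta_n(r)=\inf_{\widehat\mu}\sup_P\mathbb P(|\widehat\mu-\mu|\ge r).$$
The infima run over all estimators, including randomized ones. The suprema run over all laws satisfying Assumption 4.1.

**Theorem 4.2 (Exact minimax risk).** *For each $p\in(1,2)$ there is $K_p<\infty$ such that, whenever $K_pn^{-1/q}\le r/\sigma\le1/K_p$,*
$$\beta_n(r)=\max_{(\omega,g)\ \mathrm{admissible}}e_n(\omega,g)=R^* .$$
*DRE attains the infimum.*

Passing to the two-sided error does not cost the usual factor of two, because no law is nearly least favorable for both tails.

**Theorem 4.3 (Two-sided deviation bound).** *After enlarging $K_p$, in the same range,*
$$R^*\le\delta_n(r)\le\sup_P\mathbb P(|\widetilde\mu-\mu|\ge r)\le\big(1+e^{-n(r/\sigma)^q/K_p}\big)R^* .$$

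### 4.2 Asymptotic Theory for DRE

Let $N_\pm$ be independent Poisson variables with means $t(1\mp g)/2$. Put $e_\infty(t,g)=\mathbb P(N_+>N_-)+\frac12\mathbb P(N_+=N_-)$.

**Theorem 4.4 (Fixed confidence).** *There is $\beta_0(p)>0$ such that, for every fixed $\beta\in(0,\beta_0(p))$,*
$$\lim_{n\to\infty}\frac{n^{1/q}}\sigma\inf\{r:\beta_n(r)\le\beta\}=c_p(\beta):=\sup\big\{gt^{1/q}:\ t>0,\ 0<g\le1,\ e_\infty(t,g)\ge\beta\big\}.$$

**Theorem 4.5 (High confidence).** *Let $\ell=n(r/(C_p\sigma))^q$. If $\ell\to\infty$ and $\ell/n\to0$, then both $\beta_n(r)$ and $\delta_n(r)$ equal*
$$\sqrt{\frac q{8\pi\ell}}\,\exp\Big(-\ell+O\big(\ell^p/n^{p-1}\big)+o(1)\Big).$$
*In particular, if $L=\log(1/\delta)\to\infty$ and $L=o(n^{1/q})$, then*
$$\inf\{r:\delta_n(r)\le\delta\}=C_p\,\sigma\left(\frac{L-\frac12\log(8\pi L/q)+o(1)}n\right)^{1/q}.$$

## 5 Conclusion

For $1<p<2$, the order-optimal deviation bound of ARE can be replaced by an exact minimax identity. A three-point pair is least favorable at finite sample size, and a dithered M-estimator matches its testing error over the whole moment class.

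The constant $K_p$ comes from a compactness argument and is not explicit. We do not treat large failure probabilities, unknown $\sigma$, or the endpoint $p=2$.

## References

Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

Bhatt, S., Fang, G., Li, P., and Samorodnitsky, G. Nearly optimal Catoni's M-estimator for infinite variance. *ICML*, 2022.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 59, 2013.

Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48, 2012.

Chen, P., Jin, X., Li, X., and Xu, L. A generalized Catoni's M-estimator under finite α-th moment assumption with α ∈ (1,2). *Electron. J. Statist.*, 15, 2021.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

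Esseen, C.-G. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 1968.

Huber, P. J. Robust confidence limits. *Z. Wahrsch. Verw. Gebiete*, 10, 1968.

Lee, J. C. H. and Valiant, P. Optimal sub-Gaussian mean estimation in ℝ. *Proc. FOCS 2021*, 2022.

Lee, K., Yang, H., Lim, S., and Oh, S. Optimal algorithms for stochastic multi-armed bandits with heavy tailed rewards. *NeurIPS*, 2020.

Li, Z., Tian, W., et al. Adaptive robust estimator for multi-agent reinforcement learning. arXiv:2603.21574, 2026.

van Parys, B. P. G. and Zwart, B. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

## A Related Work

### A.1 Rates and Leading Constants

Median-of-means attains the rate $\sigma(\log(1/\delta)/n)^{1/q}$ (Bubeck et al., 2013), and this order is optimal (Devroye et al., 2016). For $p=2$, Catoni (2012) obtained the optimal leading constant, and Lee and Valiant (2022) removed the need to know the variance. Lee et al. (2020), Chen et al. (2021) and Bhatt et al. (2022) extended Catoni's logarithmic envelopes to $p<2$. After rescaling, our base score lies between the envelopes of Lee et al. and Bhatt et al.

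The closest work is van Parys and Zwart (2026). They study the one-sided criterion used here, construct scores by Lagrangian duality, and obtain lower bounds from three-point laws and their Poisson limit. Our lower bound uses their family. What is new here is an upper bound that equals it.

### A.2 Exact Risks

Huber (1968) obtained finite-sample minimax location estimators, under the same criterion, for neighborhoods of a fixed distribution. We follow his idea of turning a randomized minimax test into an M-estimator. His proof uses a stochastic ordering of likelihood ratios. We instead compare risks through exponential tilting and Fourier inversion, as in Bahadur and Ranga Rao (1960), together with the smoothing method of Esseen (1968).

## B Technical Proofs

It suffices to prove that the assertions hold eventually along every sequence $(n,r,\sigma)$ with
$$r/\sigma\to0,\qquad n(r/\sigma)^q\to\infty .$$
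All limits refer to such a sequence, and all statements hold from some term onward. The positive constants $c,C$ do not depend on the term and may change between occurrences. Write
$$\tau=n\omega\to\infty,\qquad V=\frac{\tau\sqrt{1-g^2}}m\asymp\tau,\qquad \chi(t)=\mathbb E_{Q^*}e^{\mathrm it\xi}=1-\frac Vn(1-\cos t).$$

### B.1 Basic properties of the calibration

**Lemma B.1 (Three-point risk).** *Uniformly on $\mathcal B$, we have $Q^*(D_n=0)\sim(2\pi V)^{-1/2}$ and*
$$Q^*(D_N=k)=Q^*(D_n=0)\big(1+O((1+k^2)/\tau)\big),\qquad N\in\{n-1,n\},\ k\in\mathbb Z,\tag{4}$$
$$e_n(\omega,g)=m^n\,\mathbb E_{Q^*}W(D_n)\sim\frac{m^nA}{\sqrt{2\pi V}}.\tag{5}$$
*The maximizer satisfies $g\to s$ and $\omega/\omega_0\to1$.*

*Proof.* Fourier inversion gives $Q^*(D_N=k)=\frac1{2\pi}\int_{-\pi}^\pi\cos(kt)\chi(t)^N\,dt$. On this interval, $0\le\chi^N\le e^{-c\tau t^2}$ and
$$|\cos(kt)\chi^N-\chi^n|\le C(1+k^2)t^2e^{-c\tau t^2}.$$
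Also $\chi(z/\sqrt V)^n\to e^{-z^2/2}$. These facts give the first two assertions. Tilting and summing (4) against $W(k)$ gives (5).

Since $\mathbb E|\xi+\omega g|^p=\omega(1+O(\omega^{p-1}))$, admissibility reads
$$g\,\omega^{1/q}\big(1+O(\omega^{p-1})\big)\ge r/\sigma .\tag{6}$$
On $\mathcal B$ this is $\omega/\omega_0\ge(1+o(1))(s/g)^q$, while $-\log e_n\sim n\omega(1-\sqrt{1-g^2})$. Put $u=\sqrt{1-g^2}$. The logarithm of $(1-u)/g^q$ has derivative $((q-1)u-1)/(1-u^2)$ in $u$. Hence $(1-u)/g^q$ has its unique minimum $C_p^{-q}$ at $u=p-1$, that is, at $g=s$. The last assertion follows. ∎

From now on $(\omega,g)$ is the maximizer, and we choose units so that $\lambda=1$. Thus $r=\omega g\to0$. Put
$$G_1=H\circ\psi,\qquad G_2=e^{d\psi}/m,\qquad \Lambda_0(x)=1+x\sinh d_0+(\cosh d_0-1)|x|^p .$$

**Lemma B.2 (Exact tangency).**

1. *$h\to h_0$, $W\to W_0$ in the Schwartz space, and $H(y)\to e^{d_0y}\Phi(y)$ in $C^2$ on compact sets.*
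2. *The coefficients of $\Lambda$ converge to those of $\Lambda_0$. The score $\psi$ is strictly increasing and converges to $\psi_0$ in $C^2(\mathbb R)$.*
3. *$\mathbb Ef(\xi)=\sigma^p$. In particular, $\sigma^p\sim\omega$.*
4. *At $-1,0,1$, the value and slope of $\Lambda-G_1$ vanish, and those of $\Lambda-G_2$ are $O(1/\tau)$.*

*Proof.* By (1) and (4), $1/(2h)=dA+O(1/\tau)$. This gives the convergence of $h$ and $W$. Tilting and (4) give
$$H(y)=\frac{e^{dy}}m\,\frac{\mathbb E_{Q^*}W(D_{n-1}+y)}{\mathbb E_{Q^*}W(D_n)}=\frac{e^{dy}}m\Big[\frac1A\sum_kW(k+y)+O(1/\tau)\Big],\tag{7}$$
where the error bound holds in $C^2$ on compact sets. At integers, the periodic function in brackets has value $1$ and slope $-d+1/(2hA)=O(1/\tau)$. This proves item 1 and shows that
$$H(j)=e^{dj}/m+O(1/\tau),\qquad H'(j)=de^{dj}/m+O(1/\tau),\qquad j=-1,0,1.\tag{8}$$

Because $f(0)\to0$ and $f(\pm1)\to1$, the coefficients of $\Lambda$ converge as claimed. We have $\Lambda_0'(0)=\sinh d_0$ and $\Lambda_0'(1)=se^{d_0}$. Therefore both corrections in (3) tend to zero, which proves item 2.

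The maximizer lies in the interior of $\mathcal B$. Regard $e_n$ as a function of $(a,b)$, and let the outer atoms be at $\pm x$. Then $(a,b,1)$ is a local maximizer of $e_n/(nR^*)$ subject to
$$(b-a)x=-r,\qquad af(-x)+(1-a-b)f(0)+bf(x)\le\sigma^p,$$
where $f=|\cdot+r|^p$ is held fixed. The constraint gradients in $(a,b)$ tend to $(-1,1)$ and $(1,1)$, so the Karush–Kuhn–Tucker conditions apply.

The derivatives of the objective in $a$ and $b$ are $H(-1)-H(0)$ and $H(1)-H(0)$. Hence the multipliers are $\alpha_1$ and $\alpha_2$. Since $\alpha_2>0$, the moment constraint is active, which is item 3. Stationarity in $x$ gives
$$b\Lambda'(1)=a\Lambda'(-1).$$
On the other hand, $H'(j)=F'(0)\mathbb P(D_{n-1}=-j)/R^*$, so $bH'(1)=aH'(-1)$. Thus $\Lambda'/H'$ takes the same value at $1$ and $-1$. As $\psi'$ is even, (3) yields $G_1'(j)=\Lambda'(j)$ at all three points. The values agree because $\psi(j)=j$. The claim for $G_2$ follows from (8). ∎

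Let $I_{-1}=(-\infty,-\frac12)$, $I_0=[-\frac12,\frac12]$ and $I_1=(\frac12,\infty)$. For $x\in I_j$, write
$$G^\flat(x)=G(x)-G(j)-G'(j)(x-j),\qquad w=f^\flat .$$
The function $f$ is convex, and $f''\ge c$ almost everywhere on $[-2,2]$. Consequently, on $I_j$,
$$w(x)\ge c\min\{(x-j)^2,|x-j|\},\qquad |G^\flat|\le C(\|G'\|_\infty+\|G''\|_\infty)\,w .\tag{9}$$

**Lemma B.3 (Strict domination).** *There is $c_1\in(0,\frac14)$ such that, on $\mathbb R$,*
$$cw\le(\Lambda-G_2)^\flat\le Cw,\qquad \Lambda-G_1\ge cw+\tfrac12w_1,$$
*where $w_1(x)=s^2\sum_{j=\pm1}e^{d_0j}(x-j)^2\,\mathbf 1\{|x-j|\le c_1\}$.*

*Proof.* We first examine the limits. Let $\rho(y)=\sqrt{1+y^2}-1$. For $|x|\le x_0$,
$$\Lambda_0(x)-e^{d_0\psi_0(x)}=\rho(\sinh d_0)|x|^p-\rho(x\sinh d_0).$$
The derivative of $\log(\rho(y)/y^p)$ with respect to $\log y$ is $1-p+(1+y^2)^{-1/2}$. It has negative slope and vanishes at $y=\sinh d_0$. The displayed difference is therefore positive except at $0,\pm1$, where its value and slope vanish. Its second derivative at $\pm1$ is positive.

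The difference is also positive for $x>x_0$, because $\kappa(x)\le x$. It is positive for $x<-x_0$, because there $\Lambda_0>1>e^{d_0\psi_0}$.

The limit of $\Lambda-G_1$ exceeds this difference by $e^{d_0\psi_0}(1-\Phi(\psi_0))\ge0$. By (2), the extra term has second derivative $s^2e^{d_0j}$ at $j=\pm1$.

Now $\Lambda-G_1=(\Lambda-G_1)^\flat$ and $(\Lambda-G_i)^\flat=\alpha_2w-G_i^\flat$. The upper bound follows from (9). For the lower bounds, consider four regions.

- Near $0$, we have $w(x)\ge c(|x|+r)^{p-2}x^2$ and $G_i^\flat=O(x^2)$. Since $p<2$ and $r\to0$, we get $|G_i^\flat|\le\alpha_2w/2$ on a small fixed neighborhood.
- Near $j=\pm1$, we have $w\asymp(x-j)^2$. The claims follow from $C^2$ convergence and the second derivatives above. This fixes $c_1$.
- For large $|x|$, we have $w\asymp|x|^p$ and $G_i^\flat=O(|x|)$.
- On the remaining bounded set, $w$ is bounded and $(\Lambda-G_i)^\flat$ converges uniformly to a limit bounded away from zero. ∎

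### B.2 Coordinates for a competing law

Let $\mathcal C$ be the set of laws $P$ with mean $-r$ and $\int f\,dP\le\sigma^p$. Let $P^*\in\mathcal C$ be the law of $\xi$. For $P\in\mathcal C$, define
$$\mathcal L(G)=n\int G\,d(P-P^*),\qquad \nu_j=\mathcal L(\mathbf 1_{I_j}),\qquad u_j=n\int_{I_j}(x-j)\,dP,\qquad B=\sum_j(|\nu_j|+|u_j|),$$
$$\varepsilon=n\int w\,dP+n\Big(\sigma^p-\int f\,dP\Big),\qquad \varepsilon_1=n\int w_1\,dP\le C\varepsilon,\qquad M=\mathcal L(\psi G_2).$$
By (9),
$$\mathcal L(G)=\sum_j\big(G(j)\nu_j+G'(j)u_j\big)+O\big((\|G'\|_\infty+\|G''\|_\infty)\varepsilon\big).\tag{10}$$

**Lemma B.4.** *Uniformly over $P\in\mathcal C$:*

1. *$B+\varepsilon\le C\tau$, $\ |u_{\pm1}|\le C\sqrt{\tau\varepsilon}$, and $\nu_1+\nu_{-1}=o(\tau)+O(\sqrt{\tau\varepsilon})$.*
2. *$B\le C(|M|+\sqrt{\tau\varepsilon})$.*
3. *$\mathcal L(G_1)\le-c\varepsilon-\varepsilon_1/2$, and $-C\varepsilon-CB/\tau\le\mathcal L(G_2)\le-c\varepsilon+CB/\tau$.*

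*Proof.* The mass, mean and moment constraints give
$$\sum_j\nu_j=0,\qquad \nu_1-\nu_{-1}+\sum_ju_j=0,\qquad \sum_j\big(f(j)\nu_j+f'(j)u_j\big)=-\varepsilon.\tag{11}$$
On $I_{\pm1}$ we have $1+|x|\le Cf(x)$, so $nP(I_{\pm1})+|u_{\pm1}|\le C\tau$. Then (11) yields $B+\varepsilon\le C\tau$.

Apply Cauchy–Schwarz on $|x-j|\le1$, and use (9) both there and on the complement. This gives $|u_{\pm1}|\le C(\sqrt{\tau\varepsilon}+\varepsilon)\le C\sqrt{\tau\varepsilon}$. Since $f(\pm1)-f(0)\to1$ and $f'(0)\to0$, solving (11) gives
$$\nu_{\pm1}=\mp u_0/2+o(|u_0|)+O(\sqrt{\tau\varepsilon}).$$
This proves item 1. Substitution into (10) gives
$$M=\Big(\frac{\sinh d_0}{d_0}-\cosh d_0+o(1)\Big)u_0+O(\sqrt{\tau\varepsilon}).$$
The limiting coefficient is nonzero, so item 2 follows.

Finally, $\mathcal L(\Lambda)=-\alpha_2n(\sigma^p-\int f\,dP)$. Write $\mathcal L(G_i)=\mathcal L(\Lambda)-\mathcal L(\Lambda-G_i)$ and apply Lemmas B.2(4) and B.3 to obtain item 3. ∎

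For an i.i.d. sample from $P\in\mathcal C$, put $S=\sum_i\psi(X_i)$ and $R(P)=\mathbb E_PF(S)$. Thus $R(P^*)=R^*$. Let $Q$ be the tilt of $P$ by $e^{d\psi}$. By (5) and Lemma B.4,
$$\frac{R(P)}{R^*}=\Big(1+\frac{\mathcal L(G_2)}n\Big)^n\frac{\mathbb E_QW(S)}{\mathbb E_{Q^*}W(D_n)}\le C\sqrt\tau\,e^{-c\varepsilon}\,\mathbb E_QW(S).\tag{12}$$
The score is bounded and satisfies $\psi(x)^2\le C|x|^p$. Together with the definitions of $M$ and $W$, this gives
$$\frac{dQ}{dP}\asymp1,\qquad \mathbb E_QS=(1+o(1))M,\qquad \operatorname{Var}_QS\le C\tau,\qquad 0\le W(y)\le Ce^{-d|y|}.\tag{13}$$

### B.3 Proof of Theorem 4.2

After a reduction, we show that any law with risk above $R^*$ must approach $P^*$ in the coordinates above. A second-order expansion then rules out such a law.

**Step 1 (lower bound and reduction).** For any admissible pair, let $P_\mp$ be the laws of $\pm r\xi/(\omega g)$. Every estimator has risk at least
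$$\tfrac12\big[P_-^n(\widehat\mu\ge0)+P_+^n(\widehat\mu\le0)\big]\ge\tfrac12\sum\min(P_-^n,P_+^n)=e_n(\omega,g).$$
The equality holds because the sign of $D_n$ decides which likelihood is larger.

For DRE, monotonicity of $\psi$ gives $\mathbb P(\widetilde\mu-\mu\ge r)=R(P)$, where $P\in\mathcal C$ is the law of $X_1-\mu-r$. By symmetry of $\psi$ and $Z$, the other tail has probability $R(\check P)$, where $\check P\in\mathcal C$ is the law of $\mu-X_1-r$.

It remains to show that $R\le R^*$ on $\mathcal C$. Suppose instead that, along a subsequence, there are laws $P\in\mathcal C$ with $R(P)>R^*$.

**Step 2 (a priori bounds).** By (12), $\varepsilon=O(\log\tau)$. Lemma B.4(1) then gives $P(|X|>\frac12)\sim\omega$, while $P(|X|\le\frac14)\to1$. Hence $\operatorname{Var}_QS\asymp\tau$.

Let $\chi_Q(t)=\mathbb E_Qe^{\mathrm it\psi(X)}$. Symmetrization and boundedness of $\psi$ yield
$$|\chi_Q(t)|^n\le\exp\big(-\tfrac12\operatorname{Var}_Q(S)\,t^2(1-Ct^2)\big).\tag{14}$$
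It follows that
$$\sup_{t_0}\int_{t_0}^{t_0+1}|\chi_Q(t)|^N\,dt\le C\tau^{-1/2}\qquad(N\ge n/3).\tag{15}$$
To see this, note that $|\chi_Q|^{2\lfloor N/2\rfloor}$ is a characteristic function and that the triangle $(1-|t|/c)_+$ has a nonnegative Fourier transform. The integral of the former against a translate of the triangle is therefore largest when the triangle is centered at zero. For small $c$, (14) bounds that integral by $C\tau^{-1/2}$. A bounded number of translates covers any unit interval.

We use the convention $W(y)=\int\widehat W(t)e^{\mathrm ity}\,dt$. By (15), if $S'$ is a sum of at least $n/3$ of the scores, then $\sup_y\mathbb E_QW(y+S')\le C\tau^{-1/2}$. Thus (12) gives $\varepsilon=O(1)$.

Next split $S$ into two nearly equal halves. If $|S|\le|M|/4$, one half deviates from its mean by at least $|M|/4$. Apply Chebyshev's inequality to that half and the preceding bound to the other. With (12) and (13), this gives
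$$1<R(P)/R^*\le C\tau/M^2+C\sqrt\tau\,e^{-d|M|/4}.$$
Therefore $M=O(\sqrt\tau)$, and $B=O(\sqrt\tau)$.

**Step 3 (Fourier representation).** Define
$$U=\frac1m\sum_je^{dj}\psi'(j)u_j,\qquad J=\frac1{m\sqrt V}\sum_jje^{dj}\psi'(j)u_j,\qquad \bar M=\frac M{\sqrt V}.$$
Let $[U]$ be an integer nearest to $U$, and set
$$y=U-[U],\qquad \Delta^2=\varepsilon+\bar M^2+y^2 .$$
By Step 2 and Lemma B.4,
$$\Delta=O(1),\qquad J=O(\sqrt\varepsilon),\qquad |[U]|\le2|U|\le CB\le C\sqrt\tau\,\Delta.\tag{16}$$
Moreover $\Delta>0$, since $\Delta=0$ would force $P=P^*$.

Put $\eta(t)=\mathcal L(G_2e^{\mathrm it\psi})$. For a Schwartz function $\Xi$, let
$$\mathcal E(\Xi)=\Big(1+\frac{\mathcal L(G_2)}n\Big)^n\frac{\mathbb E_Q\Xi(S)}{\mathbb E_{Q^*}W(D_n)}=\frac{\int\widehat\Xi(t)\,(\chi(t)+\eta(t)/n)^n\,dt}{\mathbb E_{Q^*}W(D_n)}.\tag{17}$$
Then $R(P)/R^*=\mathcal E(W)$. The first factor in (17) is bounded. So, by (15), the region $|t|>T$ contributes $O(T^{-24})$, uniformly over bounded sets of Schwartz functions.

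Write $t=2\pi k+\theta$ with $k\in\mathbb Z$ and $|\theta|\le\pi$. Put $z=\theta\sqrt V$ and $\langle t\rangle=1+|t|$. Consider the complex measure of total mass one
$$\gamma(dt)=\frac{\widehat W(t)\chi(t)^n\,dt}{\mathbb E_{Q^*}W(D_n)}.$$
In the coordinates $(k,z)$, its density is bounded in modulus by $C_N\langle k\rangle^{-N}e^{-cz^2}$ for every $N$. By (5) and Poisson summation, this density converges to $\Phi_ke^{-z^2/2}/\sqrt{2\pi}$, where $\Phi_k$ are the Fourier coefficients of $\Phi$. By (2),
$$\sum_k\Phi_k=1,\qquad \sum_kk\,\Phi_k=0,\qquad \sum_k(2\pi k)^2\Phi_k=d_0^2.\tag{18}$$

Formula (10) gives
$$\eta(t)=\frac1m\sum_je^{(d+\mathrm i\theta)j}\big(\nu_j+(d+\mathrm it)\psi'(j)u_j\big)+O(\langle t\rangle^2\varepsilon).$$
In particular, $|\eta(t)|\le C\langle t\rangle^2\sqrt\tau\,\Delta$. Expanding $e^{\mathrm i\theta j}$, and applying (10) to $M$ as well, we obtain
$$\eta(t)=\eta(0)+2\pi\mathrm ikU+\mathrm iz\bar M-2\pi kzJ+O\big(\langle t\rangle^2(\varepsilon+\theta^2B)\big).$$
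Here $|\eta(0)|\le C(\varepsilon+B/\tau)$ by Lemma B.4(3). Define
$$\zeta_0=2\pi\mathrm iky+\mathrm iz\bar M-2\pi kzJ,\qquad \zeta_1=\eta/\chi-2\pi\mathrm ik[U].$$
Since $1/\chi=1+O(\theta^2)$, for all $t$ we have
$$|\zeta_1-\zeta_0|\le C\langle t\rangle^2\big(\varepsilon+(1+z^2)\Delta/\sqrt\tau\big).\tag{19}$$
Wherever $|\eta|\le n/4$, we may take logarithms. Using $e^{2\pi\mathrm ik[U]}=1$, we get
$$(\chi+\eta/n)^n=\chi^ne^{\zeta},\qquad |\zeta-\zeta_1|\le C|\eta|^2/n\le C\langle t\rangle^4\omega\Delta^2.\tag{20}$$
Because $|z|\le\pi\sqrt V$, each of $\zeta_0,\zeta_1,\zeta$ is bounded in modulus by $C\langle t\rangle^4(1+|z|)\Delta$.

**Step 4 (localization).** We claim that $\Delta\to0$. For fixed $T$ and $|t|\le T$, Step 3 gives
$$|\chi+\eta/n|^n\le e^{-cz^2+C_T(1+|z|)}.$$
Together with the tail bound after (17), this permits dominated convergence in (17) in the coordinates $(k,z)$.

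Choose a Schwartz function $\Theta\ge0$ with $\int\Theta=1$ and with $\widehat\Theta$ supported in a small interval $[-c,c]$. Then $\sum_k\Theta(k+\cdot)=1$, so $W_0$ and $A_0\Phi\Theta$ have the same periodization. The Fourier transform of their difference vanishes on $2\pi\mathbb Z$. Dominated convergence and $\Phi\le1$ give
$$\mathcal E(W)=\mathcal E(A_0\Phi\Theta)+o(1)\le\mathcal E(A_0\Theta)+o(1).$$
Applying (10) to $\psi^2G_2$, and using Step 2, shows that $\operatorname{Var}_QS\sim V$. Hence, by (14),
$$\mathbb E_Q\Theta(S)\le\frac1{2\pi}\int_{-c}^c|\chi_Q|^n\,dt\le\frac{1+o(1)}{\sqrt{2\pi V}}.$$
Now (5) and Lemma B.4(3) give $1<\mathcal E(W)\le e^{-c\varepsilon}+o(1)$. Therefore $\varepsilon\to0$, and so $J\to0$.

By (19) and (20), $\zeta-2\pi\mathrm iky-\mathrm iz\bar M\to0$ at each $(k,z)$. Dominated convergence gives
$$1<\mathcal E(W)=\Phi(y)\,e^{-\bar M^2/2}+o(1).$$
By (2), $y\to0$ and $\bar M\to0$. This proves the claim.

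**Step 5 (second-order expansion).** Take $T=\Delta^{-1/8}$. On $|t|\le T$, formula (20) applies and $|\zeta|\le C\sqrt\Delta\,(1+|z|)$. The remainder $e^\zeta-1-\zeta-\zeta^2/2$ has modulus at most $|\zeta|^3e^{|\zeta|}$, whose integral against $|\gamma|$ is $O(\Delta^3)$.

The region $|t|>T$ contributes $O(\Delta^3)$ to (17), and also to the $\gamma$-integrals of $1$, $\zeta_1$ and $\zeta_0^2$. Using (19), (20) and $\omega\to0$, we conclude that
$$\frac{R(P)}{R^*}=1+\int\zeta_1\,d\gamma+\frac12\int\zeta_0^2\,d\gamma+o(\Delta^2).\tag{21}$$

*The linear term.* By (7), $\int(\eta/\chi)\,d\gamma=\mathcal L(G_1)$. Since $F'(0)=1/(2h)$, the calibration (1) says exactly that
$$\mathbb E_{Q^*}W'(D_n)=\tfrac12\mathbb E_{Q^*}\big[W(D_n+1)-W(D_n-1)\big],$$
or equivalently $\int(t-\sin t)\,d\gamma=0$. As $2\pi k=t-\sin t+O(|\theta|^3)$, we get $\int2\pi k\,d\gamma=O(\tau^{-3/2})$. Because $[U]$ is an integer, (16) gives $|[U]|\le[U]^2\le C\tau\Delta^2$. Hence
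$$\int\zeta_1\,d\gamma=\mathcal L(G_1)+o(\Delta^2)\le-c\varepsilon-\tfrac12\varepsilon_1+o(\Delta^2).\tag{22}$$

*The quadratic term.* The convergence of $\gamma$ and (18) give
$$\int\zeta_0^2\,d\gamma=-d_0^2y^2-\bar M^2+d_0^2J^2+o(\Delta^2).\tag{23}$$
To control the positive term, observe that the region $|x-j|>c_1$ contributes $O(\varepsilon)$ to $u_j$, for $j=\pm1$. On the rest, use Cauchy–Schwarz, the limit $d_0\psi'(\pm1)\to s$, and
$$\sum_{j=\pm1}e^{dj}\,nP(I_j)=mV+O(B)\sim V.$$
This yields $d_0|J|\le(1+o(1))\sqrt{\varepsilon_1}+O(\varepsilon/\sqrt\tau)$, and so $d_0^2J^2\le\varepsilon_1+o(\Delta^2)$.

Substituting (22) and (23) into (21), we find
$$\frac{R(P)}{R^*}-1\le-c\varepsilon-\tfrac12d_0^2y^2-\tfrac12\bar M^2+o(\Delta^2)<0 .$$
This contradicts $R(P)>R^*$. Together with Step 1, it proves the theorem. ∎

### B.4 Proof of Theorem 4.3

The lower bound follows from $\delta_n\ge\beta_n$. The two-sided error probability of DRE is $R(P)+R(\check P)$, where $\check P$ is the image of $P$ under $x\mapsto-x-2r$. Each term is at most $R^*$. If no $K_p$ worked, there would be a sequence along which both terms are at least $e^{-o(\tau)}R^*$.

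For $P$, (12) would then give $\varepsilon=o(\tau)$. By (13) and Bernstein's inequality,
$$\mathbb E_QW(S)\le C\exp\big(-c\min\{|M|,M^2/\tau\}\big),$$
so also $M=o(\tau)$. Lemma B.4(2) gives $B=o(\tau)$. The same conclusions hold for $\check P$.

In particular, $P([-\frac54,-\frac34])=a+o(\omega)$, and reflection gives $\check P(I_1)\ge a+o(\omega)$. But the conclusions for $\check P$ give $\check P(I_1)=b+o(\omega)$. This is impossible, since $a-b\sim s\omega$. ∎

## C Proofs for the Asymptotic Results

### C.1 Proof of Theorem 4.4

Taking $g=1$ shows that $c_p(\beta)\ge(\log\frac1{2\beta})^{1/q}$, which exceeds $K_p$ for small $\beta$. The Chernoff bound $e_\infty(t,g)\le e^{-tg^2/2}\le e^{-tg^q/2}$ shows that $c_p(\beta)$ is finite.

Put $r=x\sigma n^{-1/q}$ for a fixed $x>0$. By Poisson approximation, $e_n(\omega_n,g_n)\to e_\infty(t,g)$ whenever $(n\omega_n,g_n)\to(t,g)$.

Suppose $x<c_p(\beta)$. Choose $(t,g)$ with $gt^{1/q}>x$ and $e_\infty(t,g)\ge\beta$. Decreasing $g$ slightly makes the second inequality strict and preserves the first. By (6), the pair $(t/n,g)$ is eventually admissible. Hence $\beta_n(r)>\beta$ for large $n$.

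Suppose $x>c_p(\beta)$. Then Theorem 4.2 applies for large $n$, and the maximizers $(n\omega,g)$ lie in a fixed compact set. By (6), every limit point satisfies $gt^{1/q}\ge x$, and therefore $e_\infty(t,g)<\beta$. Hence $\beta_n(r)<\beta$ for large $n$. Monotonicity of $\beta_n$ in $r$ completes the proof. ∎

### C.2 Proof of Theorem 4.5

By Theorems 4.2 and 4.3, it suffices to evaluate $R^*$. Note that $\ell=(2-p)n\omega_0$. By (6) and the minimization in Lemma B.1, every admissible pair in $\mathcal B$ satisfies
$$-n\log m\ge\ell\big(1-O(\omega_0^{p-1})\big).$$
For a large constant $C$, the pair $g=s$, $\omega=\omega_0(1+C\omega_0^{p-1})$ is admissible and has $-n\log m=\ell(1+O(\omega_0^{p-1}))$. For both this pair and the maximizer,
$$A\to\frac p{2s},\qquad V\sim\frac{(p-1)\ell}{2-p},\qquad\text{so}\qquad \frac A{\sqrt{2\pi V}}\sim\sqrt{\frac q{8\pi\ell}} .$$
Formula (5) now gives the first assertion.

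If $L=o(n^{1/q})$, then $L^p/n^{p-1}\to0$. For each fixed real $x$, the choice $\ell=L-\frac12\log(8\pi L/q)+x$ gives $\delta_n(r)=(e^{-x}+o(1))\delta$. The second assertion follows by monotonicity of $\delta_n$ in $r$. ∎
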